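\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mbp}{m_{\rm BP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}

\begin{document}

\title{ITERATIVE $\ell_1$ MINIMIZATION IN THE COHERENT LIMIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
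Iterative $\ell_1$ algorithms for concave sparse penalties have been reported to beat basis pursuit at every level of coherence. We prove that the advantage vanishes as the columns of a smooth dictionary are sampled more finely. This holds for any concave penalty and any bounded number of iterations, and more generally for schemes that reweight only coordinates they have already used. For any smooth dictionary with an arbitrarily small smooth Gaussian perturbation, an all-or-nothing law holds with probability tending to one: either basis pursuit is already exact, or every iterate is zero on the entire true support. For coherent Gaussian matrices a dimension-free version holds. It shows that the phase transition of the standard algorithms tends to that of basis pursuit at every sparsity ratio. The loss can be avoided. For sufficiently sparse signals, reweighting windows of coordinates beats basis pursuit uniformly in the coherence, and the factor gained can be arbitrarily large.
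\end{abstract}

\section{Introduction}
Compressed sensing \cite{CRT,Don} seeks a sparse vector $\bx\in\R^n$ from $b=A\bx$, where $A$ has $m\ll n$ rows. The reference method is basis pursuit (BP):
\begin{equation}\label{BP}
\min_x\|x\|_1\quad\mbox{s.t.}\quad Ax=b.
\end{equation}
Many non-convex methods start from (\ref{BP}) and go on to solve weighted versions of it. Examples are reweighted $\ell_1$ minimization \cite{CWB}, iterative support detection \cite{WY}, and the difference of convex functions algorithm (DCA) for the penalty $\ell_{1-2}$ \cite{YLHX}. For matrices with independent Gaussian entries the extra steps are known to help: Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} proved that one reweighting improves the phase transition of BP for Gaussian amplitudes.

For coherent matrices the usual test is the oversampled cosine matrix
\begin{equation}\label{DCT}
A_{ri}=m^{-1/2}\cos(2\pi\xi_r i/F),\qquad \xi_r\ \mbox{independent and uniform on }[0,1],
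\end{equation}
whose coherence tends to $1$ as the refinement factor $F$ grows \cite{FL,YLHX,ZX,AWY}. Yin and Xin \cite{YX} used DCA to obtain an iterative $\ell_1$ (IL$_1$) algorithm for general concave penalties. They gave two conditions under which it keeps an exact solution found by BP. From experiments with $F\le15$ they concluded that IL$_1$ is superior to BP however ill-conditioned $A$ may be. Their theorems leave open whether, at high coherence, it recovers vectors that BP misses.

We study this question for \emph{pointwise schemes}, which may change the weight of a coordinate only after an iterate has used it. All the algorithms above are of this type. The number of steps is arbitrary but bounded, as it is under a fixed stopping tolerance on the objective. We prove three results.
\begin{itemize}
\item Add an arbitrarily small smooth Gaussian perturbation to any $C^2$ dictionary, such as (\ref{DCT}). As $F\to\infty$, the probability that BP fails and that some iterate is nonzero at \emph{even one} true coordinate tends to $0$ (Theorem \ref{allnothing}).
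\item For coherent Gaussian matrices and $k$-sparse signals in the proportional regime, let $\mbp$ be the threshold of BP. Once $F$ exceeds a constant independent of the dimension, the standard schemes find at most $\eps k$ true coordinates from $\mbp-\eps k$ measurements (Theorem \ref{phase}).
\item On the same matrices, at small sparsity ratio, reweighting windows beats $\mbp$ by a factor independent of $F$. The factor is arbitrarily large for suitable amplitude laws (Theorem \ref{window}).
\end{itemize}

The mechanism is as follows. A new spike can appear only at an extremum of the dual function. When BP fails, an extremum at a true location is one condition too many, so the spikes appear slightly off target and the wrong coordinates are rewarded. The difficulty is that the weights depend on $A$ in an arbitrary way, and that the later linear programs become degenerate as $F$ grows. We encode the whole past in one convex function and cover the graph of its subdifferential using Minty's parametrization \cite{Minty}. The size of this cover depends neither on the weights nor on the number of columns.

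The closest earlier observation we know is due to Cho, Mishra, Cai and Xu \cite{CMCX}. They found numerically that coordinatewise reweighting works poorly on fine Fourier grids, and proposed reweighting blocks; see also \cite{YaXi}. Our windowed algorithm is a variant of their idea. Its analysis follows the plan of \cite{KXAH}, namely stability near the threshold followed by support detection. Duval and Peyr\'e \cite{DP} described how the LASSO splits spikes on fine grids when BP succeeds and the noise is small. Pieper and Petrosyan \cite{PP} showed that a measure can be a local minimizer for a concave penalty without any stationarity in its positions.

Our lower bounds are asymptotic in $F$ and do not contradict the experiments of \cite{YX}. They concern the error in the coefficient vector, which is the criterion used there. They do not cover the exactly unperturbed matrix (\ref{DCT}), or runs of unlimited length.

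Section 2 describes the matrices and the Gaussian tools. Section 3 defines pointwise schemes. Section 4 proves the lower bounds, and section 5 treats windowed reweighting. Section 6 concludes.

\bigskip
{\bf Notations.} $\|\cdot\|$ is the Euclidean or operator norm, $x^\pm=\max\{\pm x,0\}$, and $\Omega_t=[t-1,t+1]$. Vectors are indexed by grid points, and an \emph{atom} of $x$ is a point of its support. $x_U$ is the restriction of $x$ to $U$. Positive constants $c,C$ may change from line to line and never depend on $F$.

\section{Preliminaries}
Fix an integer $\nu\ge3$ and a real function $\kappa$ supported in $[-\frac12,\frac12]$, with
$$
\|\kappa\|_{L^2}=1,\qquad c(1+|\xi|)^{-\nu}\le|\hat\kappa(\xi)|\le C(1+|\xi|)^{-\nu}.
$$
An example is the $\nu$-fold convolution of $e^{-t}1_{[0,1/\nu]}(t)$, shifted and normalized. Let $g$ be the convolution of $\kappa$ with white noise. It is a stationary Gaussian process with locally $C^{2,1/4}$ paths. Its covariance $K$ is $C^4$, vanishes outside $(-1,1)$, and satisfies $K(0)=1$ and $1-|K(t)|\ge c\min\{1,t^2\}$. Its Cameron--Martin space is
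$$
\HH=\{\kappa*z:z\in L^2(\R)\},\qquad\|\kappa*z\|_\HH=\|z\|_{L^2}.
$$
This is the Sobolev space $H^\nu(\R)$ with an equivalent norm, and $K$ is its reproducing kernel.

\begin{defin}
Let $\psi\in C^2([0,N];\R^m)$, $\gamma>0$ and $F\ge1$. Let $\mathbf g$ consist of $m$ independent copies of $g$. The matrix $A$ has the columns
$$
\varphi(t)=\psi(t)+\gamma\,\mathbf g(t),\qquad t\in\TT=\{i/F:1\le i\le n\},\quad n=\lfloor NF\rfloor .
$$
We write $q_v(t)=\langle v,\varphi(t)\rangle$. The signal $\bx$ has support $T=\{t_1,\dots,t_k\}\subset\TT$ and amplitudes $a=(a_1,\dots,a_k)$. It is \emph{separated} if $T\subset[1,N-1]$ and its points are at least $2$ apart.
\end{defin}

The choice $\psi_r(t)=m^{-1/2}\cos(2\pi\xi_rt)$ gives a perturbation of (\ref{DCT}), and separation $2$ corresponds to the $2F$ coordinates used in \cite{YX}. The choice $\psi=0$ gives Gaussian measurements of a blurred signal. Rescaling $A$ will not affect any algorithm, so we take $\gamma=1$ in all proofs.

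Fix a smooth $\chi:\R\to[0,1]$ supported in $(-1,1)$, equal to $1$ near $0$, with $\sum_{l\in\Z}\chi(t-l)=1$. A \emph{cutoff} is a function $\zeta_M=\sum_{l\in M}\chi(\cdot-l)$ with $M\subset\Z$. Multiplication by $\zeta_M$ is bounded on $\HH$ uniformly in $M$, and
$$
\|\zeta_M\Delta\|_\HH^2\le C\sum_{l\in M}\|\Delta\|^2_{H^\nu(\Omega_l)}.
$$
We use three standard facts.

\smallskip
{\bf (G1)} If $\|\sum_iu_if_i\|_\HH\le\|u\|/\sigma$ for all $u$, then $g$ has the law of $g_0+\sum_i\alpha_if_i$, where the $\alpha_i\sim\mathcal N(0,\sigma^2)$ and the process $g_0$ are independent. Indeed, $K-\sigma^2\sum_if_i\otimes f_i$ is positive semidefinite. For $\rho\le1$ and points $t_i$ at least $2\rho$ apart, this applies with $\sigma=c\rho^\nu$ to the family of functions $\chi(\frac{t-t_i}{\rho})$ and $(t-t_i)\chi(\frac{t-t_i}{\rho})$.

\smallskip
{\bf (G2)} (Gordon \cite{G85}, with Gaussian concentration.) Let $f\ge0$ be continuous, convex and positively homogeneous on $C^2[0,N]$, with $f(\Delta)\le\|\Delta\|_\HH$ on $\HH$. With probability at least $1-2e^{-r^2/2}$,
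$$
|f(\langle v,\mathbf g\rangle)-\E f(g)|\le\sqrt m+r\quad\mbox{for all unit vectors }v.
$$

{\bf (G3)} (Gordon \cite{G88}.) Let $\psi=0$. Put $K*h=\sum_th_tK(\cdot-t)$ and $\|h\|_K=\|K*h\|_\HH$. If $Y\subset\{h\in\R^\TT:\|h\|_K=1\}$ and $\sqrt m\ge\E\sup_{h\in Y}\sum_th_tg(t)+1+r$ with $r>0$, then $Y$ meets $\ker A$ with probability at most $e^{-r^2/2}$.

\smallskip
For separated $\bx$ we set
$$
K_i=\sgn(a_i)K(\cdot-t_i),\qquad S=1-\sum_i|K_i|.
$$
The $K_i$ are orthonormal in $\HH$. The function $S$ vanishes on $T$, and $S(t)\ge c\min\{1,\dist(t,T)^2\}$.

\begin{lem}\label{flat}
Let $\bx$ be separated.

(i) For each $\eta>0$ there is a random $\Delta_0\in\HH$, supported in $[-1,N+2]$, with $|g-\Delta_0|\le\eta S$ on $[0,N]$ and $\E\|\Delta_0\|^4_{H^\nu(\Omega_l)}\le C_\eta$ for all $l\in\Z$.

(ii) There is a constant $\lam_0$ such that, for each $\lam\ge\lam_0$, some random $\Delta_1\in\HH$ satisfies $|g-\Delta_1|\le\lam$ on $[0,N]$ and $\E\|\Delta_1\|_\HH^2\le CNe^{-(\lam-\lam_0)^2/2}$.
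\end{lem}

\begin{proof}
(i) For $\eta'>0$, let $D_l\in\HH$ have least norm subject to $\|g-D_l\|_{C^2(\Omega_l)}\le\eta'$. Centered balls have positive Gaussian measure, so $\|D_l\|_\HH$ has Gaussian tails by Borell's isoperimetric inequality \cite{Bor}. Put $D=\sum_{l=0}^{\lceil N\rceil}\chi(\cdot-l)D_l$. Then $u=g-D$ has $C^2$ norm at most $C\eta'$ on $[0,N]$. Set
$$
\Delta_0(t)=D(t)+\sum_i\big(u(t_i)+u'(t_i)(t-t_i)\big)\chi(t-t_i).
$$
The function $g-\Delta_0$ has $C^2$ norm at most $C\eta'$ and vanishes on $T$ together with its derivative. Take $\eta'=c\eta$.

(ii) Let $X(\lam)$ be the $\HH$-distance from $g$ to $\{u:\max_{\Omega_0}|u|\le\lam\}$, and let $\lam_0$ be a median of $\max_{\Omega_0}|g|$. Borell's inequality gives $\Pr(X(\lam_0)>r)\le e^{-r^2/2}$. Since $\|\cdot\|_\infty\le\|\cdot\|_\HH$, we have $X(\lam)\le(X(\lam_0)-\lam+\lam_0)^+$. Hence $\E X(\lam)^2\le2e^{-(\lam-\lam_0)^2/2}$. Glue the corrections for the intervals $\Omega_l$ as in the definition of $D$.
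\end{proof}

\begin{defin}
Let $\CC$ be the cone of functions $u$ such that, for some $\lam\ge0$, $|u|\le\lam$ on $\TT$ and $u(t_i)=\lam\sgn(a_i)$ for all $i$. Let $d(u)=\inf\{\|\Delta\|_\HH:u-\Delta\in\CC\}$. The \emph{threshold of BP} is $\mbp=\E\,d(g)^2$.
\end{defin}

For $\eta=1$ we have $g-\Delta_0+\sum_iK_i\in\CC$, so $\mbp\le CN$. If $\Sigma$ is the covariance of $g$ on $\TT$, then $\mbp$ is the statistical dimension of the image under $\Sigma^{1/2}$ of the $\ell_1$ descent cone at $\bx$. The name is therefore justified by \cite{ALMT}; see also \cite{MBKW}. For $\psi=0$, $N=O(k)$ and $k\to\infty$, the success probability of BP tends to $1$ if $m\ge\mbp+\eps k$, and to $0$ if $m\le\mbp-\eps k$.

\section{Iterative $\ell_1$ framework}
A \emph{pointwise scheme} is any instance of Algorithm \ref{alg1}. Its rules may depend on $j$, on $F$, and even on $\bx$.

\begin{algorithm}
\caption{Pointwise iterative $\ell_1$ minimization}\label{alg1}
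Initialize: $Z_0=\emptyset$.
\begin{algorithmic}
\FOR{$j=1,\dots,J$}
\STATE choose $w_t^\pm\in[0,2]$ as measurable functions of $x^{(1)},\dots,x^{(j-1)}$, with $w^\pm_t=1$ for $t\notin Z_{j-1}$
\STATE $x^{(j)}=\arg\min_x E_j(x):=\sum_t(w_t^+x_t^++w_t^-x_t^-)\quad\mbox{s.t.}\quad Ax=b$
\STATE $Z_j=Z_{j-1}\cup\supp x^{(j)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first step is BP. Each step has a minimizer whose active columns are linearly independent. In case of a tie we take such a minimizer whose support comes first in a fixed ordering. Thus $x^{(j)}$ has at most $m$ atoms. Write $V_j=E_j(x^{(j)})$. By linear programming duality there is $v\in\R^m$ with
\begin{equation}\label{dual}
-w_t^-\le q_v(t)\le w_t^+\quad(t\in\TT),\qquad V_j=\sum_ia_iq_v(t_i).
\end{equation}
The upper bound is attained where $x^{(j)}_t>0$, and the lower bound where $x^{(j)}_t<0$. We call the scheme \emph{descending} if always $V_j\le V_1$.

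Table \ref{tab} gives examples. For IL$_1$ the objective is $P(x)=\sum_tp(|x_t|)$, where $p$ is concave and increasing, normalized so that $p(0)=0$ and $p'(0+)=1$. Its parameters may be chosen after the first step, as in \cite{YX}. For DCA-$\ell_{1-2}$ the objective is $P(x)=\|x\|_1-\|x\|$.

\begin{table}[htbp]
\caption{Pointwise schemes. Here $x$ is the previous iterate.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
scheme & $w_t^\pm$\\
\midrule
IL$_1$ \cite{YX} & $1\mp\sgn(x_t)(1-p'(|x_t|))$\\
DCA-$\ell_{1-2}$ \cite{YLHX} & $1\mp x_t/\|x\|$\\
reweighted $\ell_1$ \cite{CWB} & $\eps/(|x_t|+\eps)$\\
support detection \cite{WY} & $0$ on the large atoms, $1$ elsewhere\\
two-step reweighting \cite{KXAH} & $\omega<1$ on the $k$ largest atoms, $1$ elsewhere\\
\bottomrule
\end{tabular}
\end{table}

\begin{prop}\label{desc}
All schemes in Table \ref{tab} are descending. If one of the first two is stopped as soon as a step lowers $P$ by at most ${\rm tol}\cdot P(x^{(1)})$, it takes at most $2+1/{\rm tol}$ steps, whatever the matrix.
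\end{prop}

\begin{proof}
In the last three schemes the weights are at most $1$, so $V_j\le E_j(x^{(1)})\le V_1$. In the first two, $E_j(x^{(j-1)})\le P(x^{(j-1)})$; for IL$_1$ this is the inequality $tp'(t)\le p(t)$. DCA does not increase $P$ \cite[section 2]{YX}, so $V_j\le P(x^{(1)})\le V_1$. The step count follows from $P\ge0$.
\end{proof}

\section{Recovery results}
Both lower bounds come from one non-asymptotic estimate. We shall apply it with $s=1$, and with $s$ proportional to $k$. For $B\ge2$, let $\RR_B$ be the event that all $v\in\R^m$ satisfy
$$
\|v\|\le B\max_{\TT}|q_v|,\qquad\sum_{i=1}^k\|q_v\|^2_{C^2(\Omega_{t_i})}\le B^2k\|v\|^2 .
$$

\begin{thm}[Avoidance of the true support]\label{main}
Given $\eps\in(0,1)$ and integers $B\ge2$, $J\ge1$, there are $c>0$ and $F_0$, depending only on these and on $\kappa$, with the following property. Let $s\ge1$ be an integer with $m,N\le Bs$. Let $\bx$ be separated, with
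$$
\sqrt k\|a\|\le B\|a\|_1,\qquad\|a_Q\|_1\le\tfrac{\eps}{16}\|a\|_1\quad\mbox{whenever }|Q|\le3J(s-1).
$$
Then for $F\ge F_0$, every $\psi$ and every pointwise scheme,
$$
\Pr\Big(\RR_B,\ \ \max_{j\le J}V_j\le(1-\eps)\|a\|_1,\ \ |Z_J\cap T|>3J(s-1)\Big)\le F^{-cs}.
$$
\end{thm}

\begin{proof}
After rescaling the signal and the rules, $\|a\|_1=1$. Note that $k\le Bs$. We may assume $m\ge s$, since otherwise $|Z_J|\le J(s-1)$. Steps 1--3 are deterministic and take place on the event in the statement.

\smallskip
{\bf Step 1. Choice of a scale.} Put $L=6\nu B+4$ and $\rho_r=\rho_0^{L^r}$ for $0\le r\le J(B+1)$, with $\rho_0$ chosen so that the last radius is $1/F$. Thus $\rho_0$ is a fixed negative power of $F$. Let $n_j$ count the $i$ with $\dist(t_i,Z_j)<\rho_{j(B+1)}$. Then $n_0=0$ and $n_J=|Z_J\cap T|$. Let $j$ be the first index with $n_j>3j(s-1)$. Write $x=x^{(j)}$, take $v$ as in (\ref{dual}), and put $q=q_v$. On $\RR_B$ we have $\|v\|\le2B$.

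Since $x$ has at most $Bs$ atoms, there is $r$ with $(j-1)(B+1)\le r<j(B+1)$ such that fewer than $s$ atoms $t$ satisfy $\rho_{r+1}\le\dist(t,T)<\rho_r$. Put $\rho=\rho_r$ and $\delta=\rho_{r+1}=\rho^L\ge1/F$. Let $I$ be the set of $i$ such that
\begin{itemize}
\item $\dist(t_i,Z_{j-1})\ge\rho$;
\item $x$ has no atom $t$ with $\delta\le|t-t_i|<\rho$;
\item $\|q\|_{C^2(\Omega_{t_i})}\le2B^3$.
\end{itemize}
These conditions exclude at most $3(j-1)(s-1)$, $s-1$ and $s-1$ indices respectively. The last count uses $\RR_B$. Let $H$ be the set of $i\in I$ for which $x$ has an atom at distance less than $\delta$ from $t_i$. Since $n_j\le|I^c|+|H|$, we get $h:=|H|\ge s$.

\smallskip
{\bf Step 2. Equations at the true locations.} Let $U=\bigcup_{i\in I}(t_i-\rho,t_i+\rho)$. The weights at step $j$ equal $1$ on $U$. So $|q|\le1$ on $\TT\cap U$, and $q(t)=\sgn(x_t)$ at every atom $t\in U$. Comparison with the two neighboring grid points shows that $q$ has a critical point within $1/F$ of such an atom. For large $F$, the bound on $q'$ also forces all atoms near one $t_i$, $i\in H$, to have the same sign. Let $\mu_i$ be the sum of their coefficients, and put $\mu_i=0$ on $I\setminus H$. Then
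\begin{equation}\label{jets}
|q(t_i)-\sgn(\mu_i)|\le C\delta,\qquad|q'(t_i)|\le C\delta\qquad(i\in H).
\end{equation}
Let $\Phi$ and $\Phi'$ have the columns $\varphi(t_i)$ and $\varphi'(t_i)$, $i\in I$. Pairing with unit vectors and using $\RR_B$ gives $\|\Phi\|,\|\Phi'\|\le B\sqrt k$ and
\begin{equation}\label{primal}
\|Ax_U\|\le B\sqrt k\|\mu\|,\qquad\|Ax_U-\Phi\mu\|\le\delta B\sqrt k\|\mu\|.
\end{equation}
Moreover $\langle v,Ax_U\rangle=\|\mu\|_1\le V_j\le1$. Finally $s\le h\le B^2k\|v\|^2$, so $\|v\|\ge B^{-2}$.

\smallskip
{\bf Step 3. The vector $\mu$ is not parallel to $a_I$.} Let $I_\pm=\{i\in I:\pm a_i\mu_i\le0\}$. We have $|q(t_i)|\le1$ on $I$ and $|q(t_i)|\le2$ off $I$. Hence (\ref{dual}) and (\ref{jets}) give
$$
1-\eps\ \ge\ \pm V_j\ \ge\ 1-3\|a_{I^c}\|_1-2\|a_{I_\pm}\|_1-C\delta .
$$
As $\|a_{I^c}\|_1\le\eps/16$, it follows that $\|a_{I_\pm}\|_1\ge\eps/4$, and so $\|a_{I_\pm}\|\ge\eps\|a\|/(4B)$. For real $\lam$, restricting to $I_+$ or $I_-$ according to the sign of $\lam$ gives $\|\mu-\lam a_I\|\ge\eps|\lam|\,\|a\|/(4B)$. Let $\Pi$ be the orthogonal projection of $\R^I$ onto $a_I^\perp$. The triangle inequality yields
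\begin{equation}\label{angle}
\|\Pi\mu\|\ge\frac{\eps}{5B}\|\mu\|.
\end{equation}

{\bf Step 4. Conditioning.} Now fix $j,r,I,H$ and the signs $e=\sgn(\mu_H)$. There are at most $J(B+1)4^k\le C^s$ choices, and we bound the probability of each. By (G1) we may write
$$
\varphi(t)=\varphi_0(t)+\sum_{i\in I}\big(\alpha_i+(t-t_i)\beta_i\big)\chi\Big(\frac{t-t_i}{\rho}\Big),
$$
where $\varphi_0$ and the vectors $\alpha_i,\beta_i\sim\mathcal N(0,\sigma^2{\rm Id}_m)$ are independent, and $\sigma=c\rho^\nu$. Let $\GG$ be the $\sigma$-field generated by $\varphi_0$ and $\sum_{i\in I}a_i\alpha_i$. It determines $b$ and all columns outside $U$. Given $\GG$,
\begin{equation}\label{cond}
\Phi=\mbox{const}+\sigma\Gamma\Pi,\qquad\Phi'=\mbox{const}+\sigma\Gamma',
\end{equation}
where $\Gamma,\Gamma'$ are independent standard Gaussian matrices.

Run the scheme on the same $b$ with the columns in $U$ deleted, resetting all weights to $1$ if this is infeasible. This run is $\GG$-measurable. Let $\tilde E_j$ be its $j$th objective, and define the $\GG$-measurable convex function
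$$
W(y)=\inf\{\tilde E_j(z):Az=y,\ z_U=0\}.
$$
On our event $Z_{j-1}$ misses $U$. By the tie-breaking rule the two runs then agree through step $j-1$, and $\tilde E_j=E_j$. By (\ref{dual}), $E_j(z)\ge\langle v,Az\rangle$ for all $z$, with equality at $z=x-x_U$. Therefore
\begin{equation}\label{subgrad}
v\in\partial W(b-Ax_U).
\end{equation}

We also need a crude lower bound on $\|\mu\|$. The columns outside $U$ span at most $(n+1)^m$ proper subspaces of $\R^m$, all determined by $\varphi_0$. Given $\varphi_0$, the vector $b$ is Gaussian with covariance $\sigma^2\|a_I\|^2{\rm Id}_m$. Hence, except with probability $(n+1)^{-m}\le F^{-s}$, it is at distance at least $\sigma\|a_I\|(n+1)^{-2m}$ from all these subspaces. One of them contains $b-Ax_U$, because the active columns of $x$ are independent and $x_U\ne0$. With (\ref{primal}) and $\|a_I\|_1\ge1/2$, this gives $(n+1)^{-Cm}\le\|\mu\|\le1$. So $\tau\le\|\mu\|<2\tau$ for one of at most $Cm\log(n+1)\le(C\log F)^s$ dyadic numbers $\tau$. Fix $\tau$ as well.

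\smallskip
{\bf Step 5. A net.} Let $\mathcal S$ be the set of $(y,v,u)\in\R^m\times\R^m\times\R^H$ such that
\begin{gather*}
v\in\partial W(b-\tau\sqrt k\,y),\qquad\|y\|\le2B,\qquad B^{-2}\le\|v\|\le2B,\\
1\le\|u\|\le2,\qquad\|\Pi u\|\ge\eps/(5B),\qquad\|u\|_1=\sqrt k\,\langle v,y\rangle .
\end{gather*}
Here $u$ is extended by zero to $I$. The set $\mathcal S$ is determined by $\GG$. By Step 2, (\ref{angle}) and (\ref{subgrad}), it contains $(Ax_U/(\tau\sqrt k),\,v,\,\mu/\tau)$.

For two points of $\mathcal S$, monotonicity of $\partial W$ gives $\langle v-\tilde v,y-\tilde y\rangle\le0$. Thus
$$
\|v-\tilde v\|^2+\|y-\tilde y\|^2\le\|(v-y)-(\tilde v-\tilde y)\|^2 .
$$
Partition $\mathcal S$ according to the position of $v-y$, into $(C/\delta)^m$ parts on which $v$ and $y$ vary by at most $\delta$. Divide each part into $C^h\delta^{1-h}$ parts on which $\hat u=u/\|u\|$ varies by at most $\delta$. On any of these, $\|u\|$ varies by at most $C\sqrt k\,\delta$, because $\|u\|\,\|\hat u\|_1=\sqrt k\langle v,y\rangle$ and $\|\hat u\|_1\ge1$. A last division into $C\sqrt k$ parts leaves sets of diameter at most $C\delta$. Choosing a point from each, we obtain a $C\delta$-net inside $\mathcal S$ of size at most
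\begin{equation}\label{netsize}
C^s\delta^{1-m-h}.
\end{equation}
By (\ref{jets}), (\ref{primal}) and the bounds on $\|\Phi\|,\|\Phi'\|$, some point $(y,v,u)$ of the net satisfies
\begin{equation}\label{three}
\|\Phi u-\sqrt k\,y\|\le C\delta\sqrt k,\quad
\|\Phi_H^{\rm T}v-e\|\le C\delta\sqrt k,\quad
\|(\Phi'_H)^{\rm T}v\|\le C\delta\sqrt k .
\end{equation}

{\bf Step 6. Counting.} Condition on $\GG$ and fix a point of the net. A Gaussian vector in dimension $d\le Bs$ with covariance at least $c\sigma^2{\rm Id}$ lies in a given ball of radius $C\delta\sqrt k$ with probability at most
$$
(C\delta/\sigma)^d(k/d)^{d/2}\le C^s(\delta/\sigma)^d.
$$
By (\ref{cond}) and the lower bounds on $\|\Pi u\|$ and $\|v\|$, this applies to the first condition in (\ref{three}) with $d=m$, and to the third with $d=h$.

For the second condition, project onto a subspace of $\R^H$ of dimension $(h-2)^+$ orthogonal to $a_I$ and $u$. Its elements are fixed by $\Pi$ and orthogonal to $\Pi u$. So the projection of $\Phi_H^{\rm T}v$ has covariance $\sigma^2\|v\|^2{\rm Id}$ and is independent of $\Gamma\Pi u$ and $\Gamma'$.

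Multiply the three probabilities by (\ref{netsize}). Since $1+(h-2)^+\ge h/2\ge s/2$, the result is at most
$$
C^s\sigma^{-m-2h}\delta^{1+(h-2)^+}\le\big(C\rho^{-3\nu B}\delta^{1/2}\big)^s=(C\rho^2)^s .
$$
Summing over the choices in Step 4 gives $(C\rho_0^2\log F)^s+(C/F)^s$. This is at most $\rho_0^s$ for large $F$.
\end{proof}

The first consequence concerns a problem of fixed size on a grid that is refined. It needs no condition on $\psi$ and no relation between $m$ and $k$.

\begin{thm}[All or nothing]\label{allnothing}
Fix $m,k,N,J$, $\gamma>0$, $\psi\in C^2([0,N];\R^m)$ and nonzero amplitudes $a_i$. Suppose that, as $F\to\infty$, the support points of $\bx$ converge to distinct points of $(0,N)$. Then, uniformly over pointwise schemes,
$$
\Pr\big(x^{(1)}=\bx,\ \mbox{ or }\ x^{(j)}_T=0\mbox{ for all }j\le J\big)\longrightarrow1 .
$$
\end{thm}

\begin{proof}
Let $t_i^*$ be the limit points. Theorem \ref{main} uses the process only through its $C^2$ paths and (G1), which survive a dilation of $t$. So we may assume that $\bx$ is separated for large $F$. Almost surely $v\mapsto q_v$ is injective. Then
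$$
V_*=\max\Big\{\sum_ia_iq_v(t_i^*):|q_v|\le1\mbox{ on }[0,N]\Big\}\le\|a\|_1
$$
is attained, and $\RR_B$ holds for all large $F$ with a finite random $B$.

\smallskip
{\bf Case 1: $V_*<\|a\|_1$.} The dual vectors in (\ref{dual}) are bounded, and $|q_v|\le1$ at all but $Jm$ grid points. Hence $|q_v|\le1+O(1/F)$ on $[0,N]$, and $\limsup_F\max_{j\le J}V_j\le V_*$. Apply Theorem \ref{main} with $s=1$ and $\eps=1/B$. Letting $F\to\infty$ and then $B\to\infty$ gives $\Pr(V_*<\|a\|_1,\ Z_J\cap T\ne\emptyset)\to0$.

\smallskip
{\bf Case 2: $V_*=\|a\|_1$.} There is a \emph{certificate}, that is, a vector $v$ with $|q_v|\le1$ and $q_v(t_i^*)=\sgn(a_i)$. Call it \emph{strict} if $|q_v|<1$ elsewhere and all $q_v''(t_i^*)\ne0$. We claim that almost surely a strict certificate exists in this case.

Choose $f\in C_c^\infty(\R)$ with $f(t_i^*)=\sgn(a_i)$, $f''(t_i^*)\ne0$, and $|f|<1$ elsewhere. Let $e$ be a signed coordinate vector of $\R^m$, and put $\varphi_\lam=\varphi+\lam fe$. Suppose that $v$ is a certificate for $\varphi_\lam$ with $\langle v,e\rangle>0$. For every $\lam'>\lam$, the vector $v/(1+(\lam'-\lam)\langle v,e\rangle)$ is then a strict certificate for $\varphi_{\lam'}$. So at most one $\lam$ admits such a $v$ but no strict certificate. By (G1), applied to the single function $f$, this situation has probability zero. There are $2m$ choices of $e$, and the claim follows.

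A certificate solves the $2k$ linear equations $q_v(t_i^*)=\sgn(a_i)$, $q_v'(t_i^*)=0$. Their matrix has a density by (G1). Almost surely they have no solution if $m<2k$, and the matrix is onto if $m\ge2k$. Thus a change of $o(1)$ in a strict certificate makes it solve the same equations at the points $t_i$. By $C^2$ convergence it remains strict for large $F$. The columns $\varphi(t_i)$ are independent, so $\bx$ is the unique solution of (\ref{BP}).
\end{proof}

\begin{rmk}\rm
In the second alternative, every iterate has $\|x^{(j)}-\bx\|\ge\|\bx\|$. By dominated convergence, $\psi$, the limit points and the amplitudes may be random and independent of $\mathbf g$. The theorem therefore applies to the experiment of \cite{YX} with $n/F$ fixed, equality constraints, and a perturbation of any size $\gamma>0$. A diagonal argument even allows $\gamma\to0$ slowly. The best of the $J$ iterates has the success probability of BP, up to $o(1)$.
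\end{rmk}

\begin{rmk}\rm
Proposition \ref{desc} bounds $J$ under a tolerance on the objective. For IL$_1$ with a fixed smoothed logarithm or smoothed $\ell_q$ penalty, the conclusion also holds under the stopping rule $\|x^{(j)}-x^{(j-1)}\|\le{\rm tol}\,\|x^{(j-1)}\|$. Indeed, $P(x^{(j)})\le\|a\|_1$ confines the entries to a bounded interval, on which $|t|-p(|t|)$ is strongly convex. Each step thus lowers $P$ by at least $c\|x^{(j)}-x^{(j-1)}\|^2$. Also $\|x^{(j)}\|\ge\|b\|/(\sqrt m\max_t\|\varphi(t)\|)$. So the number of steps is bounded in probability as $F\to\infty$.
\end{rmk}

We turn to large systems, where $F$ may stay fixed while $k\to\infty$. We say that the amplitudes have \emph{limit law} $\Lambda$ if their empirical distribution converges weakly to $\Lambda$, their mean square converges to the finite second moment of $\Lambda$, and $\Lambda(\{0\})=0$. Independent Gaussian amplitudes have this property almost surely.

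\begin{thm}[Collapse of the phase transition]\label{phase}
Let $\psi=0$, and fix $\eps>0$, $D$, $J$ and $\Lambda$. There is $F_0$ with the following property. Let $k\to\infty$, with $\bx$ separated and of limit law $\Lambda$, and with
$$
N\le Dk,\qquad F\ge F_0,\qquad m\le\mbp-\eps k .
$$
Then every descending pointwise scheme has $|Z_J\cap T|\le\eps k$ with probability tending to $1$.
\end{thm}

Since the first step succeeds when $m\ge\mbp+\eps k$, the theorem locates the threshold of every such scheme to within $\eps k$. For the proof we need BP to fail by a margin that is uniform in $F$.

\begin{lem}\label{gap}
There are $\eps_1>0$ and $F_0$ such that, in the setting of Theorem \ref{phase}, $V_1\le(1-\eps_1)\|a\|_1$ with probability tending to $1$.
\end{lem}

\begin{proof}
For $\eps_1\le1/2$, let $\CC_1\supset\CC$ be the convex cone of functions $u$ such that, for some $\lam\ge0$,
\begin{equation}\label{approx}
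|u|\le\lam\mbox{ on }\TT,\qquad\sum_ia_iu(t_i)\ge(1-\eps_1)\lam\|a\|_1 .
\end{equation}
Let $d_1$ be the $\HH$-distance to $\CC_1$. We claim that for each $\eta\in(0,1)$ one can choose $\eps_1$ and $F_0$ so that, for large $k$,
\begin{equation}\label{close}
\Pr\big(d(g)\le d_1(g)+C\eta\sqrt k\big)\ge1/2,
\end{equation}
with $C$ independent of $\eta$.

This suffices. Both distances have variance at most $1$, so $\E d_1(g)\ge\sqrt{\mbp}-C\eta\sqrt k-O(1)$. Since $m+\eps k\le\mbp\le Ck$, the right side exceeds $\sqrt m+c\sqrt k$ for small $\eta$. By (G2), with probability tending to $1$, no $v\ne0$ has $q_v\in\CC_1$. Then (\ref{dual}) gives the lemma.

To prove (\ref{close}), take $\Delta_0$ from Lemma \ref{flat}. By Markov's inequality, with probability at least $1/2$,
$$
d(g)^2+\sum_i\|g\|^2_{C^{2,1/4}(\Omega_{t_i})}\le Ck,\qquad\sum_l\|\Delta_0\|^4_{H^\nu(\Omega_l)}\le C_\eta k .
$$
Work on this event. Choose $\Delta=\kappa*z$ with $\|z\|_{L^2}\le d_1(g)+1$ such that $u=g-\Delta$ satisfies (\ref{approx}). By Sobolev embedding, $\sum_i\|u\|^2_{C^{2,1/4}(\Omega_{t_i})}\le Ck$. Cauchy--Schwarz in (\ref{approx}) then gives $\lam\le C$.

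Call $i$ \emph{good} if $\|u\|_{C^{2,1/4}(\Omega_{t_i})}\le R$ and $\lam-\sgn(a_i)u(t_i)\le\vartheta$, and \emph{bad} otherwise. For any $r>0$, the number of bad indices is at most
$$
Ck/R^2+\#\{i:|a_i|\le r\}+C\eps_1k/(r\vartheta).
$$
Given $\beta>0$, we make this at most $\beta k$ by choosing first $R$ and $r$, then $\vartheta$ as small as needed below, and finally $\eps_1$.

Consider a good $i$, say with $a_i>0$. On $\Omega_{t_i}$ we have $|u|\le\lam+R/F$, while $u(t_i)\ge\lam-\vartheta$. By the Arzel\`a--Ascoli theorem, $u'(t_i)=o(1)$ and $u''(t_i)\le o(1)$, uniformly as $\vartheta+1/F\to0$ with $R$ fixed. Add to $u$ the function
$$
\eta K_i(t)+\big(\lam-u(t_i)-u'(t_i)(t-t_i)\big)\chi(t-t_i).
$$
The sum has value $\lam+\eta$ and zero derivative at $t_i$. For small $\vartheta+1/F$ it is positive and concave on a neighborhood of $t_i$ whose size depends only on $\eta$ and $R$. On the rest of $\Omega_{t_i}$ its modulus is at most $\lam+\eta|K_i|+o(1)\le\lam+\eta$. Let $\Delta_2$ be the sum of these corrections over the good indices. Then $\|\Delta_2\|_\HH\le C\eta\sqrt k$. Both
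$$
u_1=g-\Delta+\Delta_2\quad\mbox{and}\quad u_2=g-\Delta_0+(\lam+\eta)\sum_iK_i
$$
are bounded in modulus by $\lam+\eta$ on $\TT$. The first equals $(\lam+\eta)\sgn(a_i)$ at the good $t_i$, and the second does so at every $t_i$. Hence $(1-\zeta)u_1+\zeta u_2\in\CC$ for any cutoff $\zeta$ equal to $1$ on the set $T_b$ of bad locations.

If $T_b$ is empty, take $\zeta=0$. Otherwise, one of the layers $\{t:10j-5\le\dist(t,T_b)<10j+5\}$, $1\le j\le\lceil\eta^{-2}\rceil$, carries at most a fraction $\eta^2$ of $\int z^2$. For that $j$, let $\zeta=\zeta_M$ with $M=\{l\in\Z:\dist(l,T_b)\le10j\}$. Split $z$ into its parts inside, on and outside this layer. Since $\supp\kappa\subset[-\frac12,\frac12]$, multiplication by $1-\zeta$ removes the inner contribution to $\Delta$ and leaves the outer one unchanged. Therefore
$$
\|(1-\zeta)(g-u_1)\|_\HH\le(1+C\eta)\|z\|_{L^2}+C\eta\sqrt k\le d_1(g)+C\eta\sqrt k .
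$$
Also $|M|\le C\eta^{-2}\beta k$. By Cauchy--Schwarz,
$$
\|\zeta(g-u_2)\|_\HH^2\le C\sqrt{C_\eta k|M|}+C|M|\le\eta^2k
$$
if $\beta$ was chosen small in terms of $\eta$. The last two bounds prove (\ref{close}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase}]
We have $m\le m':=\lceil Ck\rceil$. We first show that $\Pr(\RR_B)\to1$ for a constant $B$. The second inequality in $\RR_B$ follows from (G2), applied to a constant multiple of the seminorm $(\sum_i\|u\|^2_{C^2(\Omega_{t_i})})^{1/2}$. For the first, since $N\ge2k$ and $F$ is large, we can choose $4m'$ grid points at mutual distance at least $c$. By (G1) the covariance of $g$ at these points is at least $c\,{\rm Id}$. So the corresponding submatrix of $A$ has least singular value at least $c\sqrt{m'}$ with probability tending to $1$. This gives $\max_\TT|q_v|\ge c\|v\|$.

By Lemma \ref{gap} and descent, $\max_jV_j\le(1-\eps_1)\|a\|_1$ with probability tending to $1$. Put $s=\lceil\beta k\rceil$ for a small constant $\beta\le\eps/(3J)$. If $|Q|\le3J(s-1)$, then $\|a_Q\|_1\le\sqrt{3J\beta k}\,\|a\|\le\eps_1\|a\|_1/16$. Enlarge $B$ so that $m,N\le Bs$ and $\sqrt k\|a\|\le B\|a\|_1$, and apply Theorem \ref{main} with $\eps_1$.
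\end{proof}

\begin{rmk}\rm
The theorem is a statement about coherence. At $F=1$ the same model has independent Gaussian entries, and there a descending pointwise scheme does improve on BP \cite{KXAH}.
\end{rmk}

\section{Windowed iterative $\ell_1$ minimization}
The proof of Theorem \ref{main} relies on the weights staying equal to $1$ at the true locations when atoms are found nearby. Algorithm \ref{alg2} lowers the weight on whole neighborhoods, in the spirit of \cite{CMCX}. Each step is still one weighted $\ell_1$ problem.

\begin{algorithm}
\caption{Windowed iterative $\ell_1$ minimization}\label{alg2}
Parameters: $\omega\in(0,1)$ and $\theta_1,\theta_2,\ldots>0$. Initialize: $M=\emptyset$.
\begin{algorithmic}
\FOR{$j=1,\dots,J$}
\STATE $w=1-(1-\omega)\zeta_M$
\STATE $x^{(j)}=\arg\min_x\sum_tw(t)|x_t|\quad\mbox{s.t.}\quad Ax=b$
\STATE $M=\{l\in\Z:\max_{|t-l|\le2}|K*x^{(j)}(t)|\ge\theta_j\}$
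\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[A gain that is uniform in the coherence]\label{window}
Let $\psi=0$ and $N=Dk$ with $D$ fixed. Let $k\to\infty$, with $\bx$ separated and of limit law $\Lambda$, and with $F\ge1$ varying arbitrarily.

(i) Suppose that $0$ is in the support of $\Lambda$, as it is for Gaussian amplitudes. There are $\eta>0$, $D_0$ and parameters such that $\Pr(x^{(2)}=\bx)\to1$ whenever $D\ge D_0$ and $m\ge(1-\eta)\mbp$.

(ii) For every $\eta\in(0,1)$ there are $\Lambda$, $J$, $D_0$ and parameters such that $\Pr(x^{(J)}=\bx)\to1$ whenever $D\ge D_0$ and $m\ge\eta\,\mbp$.
\end{thm}

\begin{proof}
{\bf Step 1. The size of $\mbp$.} For large $D$, choose a set $T'$ of at least $N/4$ grid points at distance at least $1$ from each other and from $T$. The functions $K(\cdot-t)$, $t\in T\cup T'$, are orthonormal. Hence the values $g(t)$ at these points are independent, and
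$$
d(g)^2\ge\min_{\lam\ge0}\Big[\sum_i\big(g(t_i)-\lam\sgn(a_i)\big)^2+\sum_{t\in T'}\big((|g(t)|-\lam)^+\big)^2\Big].
$$
Fix $\eps\in(0,1)$, let $D$ be large, and put $\lam_1=(1-\eps)\sqrt{2\log D}$. With probability tending to $1$, the first sum is at least $k(\lam_1-2)^2$ for all $\lam\ge\lam_1$, and the second is at least $kD^\eps$ for all $\lam\le\lam_1$. This gives the classical estimate $\mbp\ge(1-o(1))\,2k\log D$, where $k\to\infty$ and then $D\to\infty$. It therefore suffices to assume $m\ge2\alpha k\log D$, with some $\alpha<1$ in (i) and with $\alpha=\eta/2$ in (ii).

\smallskip
{\bf Step 2. A null space inequality.} Call $l\in M$ \emph{false} if $\dist(l,T)\ge3$. Fix $\beta,\omega\in(0,1)$. We claim that for large $D$, with probability tending to $1$,
\begin{equation}\label{nsp}
(\sqrt\alpha-2\sqrt\beta)\sqrt k\,\|h\|_K\le\sum_tw(t)S(t)|h_t|\qquad(h\in\ker A)
\end{equation}
holds for all $M\subset\Z\cap[-3,N+3]$ with at most $\beta k$ false elements.

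Fix $M$. Take a cutoff $\zeta$ with $O(k)$ terms that equals $1$ wherever $wS<1$. Apply Lemma \ref{flat}(i) with the value $\omega$, and (ii) with $\lam=\lam_0+\sqrt{2\log D}$. Put $\Delta=\zeta\Delta_0+(1-\zeta)\Delta_1$. Then $|g-\Delta|\le\lam wS$ on $[0,N]$ and $\E\|\Delta\|_\HH^2\le Ck$. Let $Y$ be the set of $h\in\R^\TT$ with $\|h\|_K=1$ that violate the inequality in (\ref{nsp}). If it is nonempty,
$$
\E\sup_{h\in Y}\sum_th_tg(t)\le C\sqrt k+\lam(\sqrt\alpha-2\sqrt\beta)\sqrt k .
$$
By (G3), $Y$ meets $\ker A$ with probability at most $D^{-3\beta k}$ for large $D$. There are at most $C^kD^{\beta k}$ sets $M$, so the claim follows.

\smallskip
{\bf Step 3. One iteration.} Let $x$ be a minimizer for such a weight $w$, and put $h=x-\bx$. For $Q\subset\{1,\dots,k\}$, set $f_Q=w\sum_{i\in Q}K_i$. Since $S=0$ on $T$ and $wS+|f_Q|\le w$, optimality gives
$$
\sum_twS|h_t|\le\sum_tw|\bx_t|-\sum_tf_Q(t)x_t\le\|a_{Q^c}\|_1+\|f_Q\|_\HH\|h\|_K .
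$$
With (\ref{nsp}) this becomes
\begin{equation}\label{err}
\big((\sqrt\alpha-2\sqrt\beta)\sqrt k-\|f_Q\|_\HH\big)\|h\|_K\le\|a_{Q^c}\|_1 .
\end{equation}
Call $i$ \emph{missed} unless $w=\omega$ throughout $\Omega_{t_i}$. If $M=\emptyset$, then $\|f_Q\|_\HH=\sqrt{|Q|}$. In general,
\begin{equation}\label{fQ}
\|f_Q\|_\HH\le\omega\sqrt k+C_0\sqrt{\#\{i\in Q\mbox{ missed}\}},
\end{equation}
with $C_0$ independent of $\omega$.

The function $K*\bx$ equals $a_i$ at $t_i$ and vanishes at distance at least $1$ from $T$. Also $\sum_l\max_{|t-l|\le2}|K*h(t)|^2\le C\|h\|_K^2$. So after thresholding at level $\theta$, the number of false elements, and the number of missed $i$ with $|a_i|\ge2\theta$, are both at most
\begin{equation}\label{count}
C_1\|h\|_K^2/\theta^2 .
\end{equation}

{\bf Step 4. Proof of (i).} Take $\omega=1/2$, and $\beta$ with $2\sqrt\beta+C_0\sqrt{2\beta}<1/4$. Choose $\theta_1$ with $\Lambda([-2\theta_1,2\theta_1])<\beta$, and then $r>0$ with $64C_1r^2\le\beta\theta_1^2$. Let $p_0=\Lambda((-r,r))>0$ and $\sqrt\alpha=1-p_0/16$.

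At the first step, use (\ref{err}) with $(p_0/32)^2$ in place of $\beta$, and let $Q^c$ index the $\lceil p_0k/2\rceil$ amplitudes of smallest modulus. For large $k$ we have $\sqrt{|Q|}\le(1-p_0/4)\sqrt k$ and $\|a_{Q^c}\|_1\le rp_0k$. Hence $\|h\|_K\le8r\sqrt k$. By (\ref{count}), the second weight has at most $\beta k$ false elements and misses at most $2\beta k$ indices. Now (\ref{err}) and (\ref{fQ}), with $Q^c=\emptyset$, give $x^{(2)}=\bx$.

\smallskip
{\bf Step 5. Proof of (ii).} Choose $\omega,\beta,J$ with
$$
2\sqrt\beta+\omega+C_0\sqrt{2/J+\beta}\le\sqrt\alpha/2 .
$$
Let $\Lambda$ be uniform on $\{r,r^2,\dots,r^J\}$, where $0<r<1/4$ and $256C_1r^2\le\alpha\beta$. Put $\theta_j=r^j/4$. Let $Q_j=\{i:|a_i|\ge2\theta_j\}$ for $j<J$, and let $Q_J$ contain all indices.

We show by induction that, for large $k$, the weight at step $j$ has at most $\beta k$ false elements and misses at most $(2/J+\beta)k$ indices of $Q_j$. This is clear for $j=1$. Suppose it holds for some $j<J$. Since $\|a_{Q_j^c}\|_1\le2r^{j+1}k$, (\ref{err}) and (\ref{fQ}) give $\|h\|_K\le4r^{j+1}\sqrt{k/\alpha}$. Thus (\ref{count}) is at most $\beta k$. As $|Q_{j+1}\setminus Q_j|\le2k/J$, the statement holds for $j+1$. At step $J$ the right side of (\ref{err}) is zero, so $x^{(J)}=\bx$.
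\end{proof}

\section{Conclusions}
On finely sampled smooth dictionaries with a Gaussian component, a bounded number of pointwise $\ell_1$ steps gains asymptotically nothing over basis pursuit, whichever penalty is used. In the setting of Theorem \ref{window}(ii), with $F$ large, the standard schemes need almost $\mbp$ measurements, while the same number of windowed steps needs only $\eta\,\mbp$. Robustness to coherence thus depends on lowering the weights at coordinates that no iterate has used. It remains open whether Theorem \ref{allnothing} holds for the unperturbed matrix (\ref{DCT}), and for IL$_1$ run without a stopping tolerance.

\end{document}
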